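# Nearly sharp bounds on the number of time points needed for guaranteed satisfaction of path constraints in regular control-affine problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic optimization; Path constraints; Semi-infinite programs; Optimal control; Complexity

## Abstract

An algorithm is given that computes, for small $\epsilon$, a feasible $\epsilon$-approximate KKT point of an infinite-dimensional optimal control problem with path constraints, using finite nonlinear programs (NLPs) as subproblems. The data are smooth, the dynamics are control-affine, and the control is unconstrained and has a quadratic cost. The path constraints are enforced at dyadic time points, with a restriction of the right-hand side that depends on the dyadic level. Let $q$ be the lowest order of the constraints. It is proved that $O(\log(1/\epsilon))$ NLPs suffice, each of size $\epsilon^{-1/(2q)}$ up to logarithmic factors. If the size may grow by a factor $\epsilon^{-\gamma}$, $\gamma>0$, then $1+\lceil16/\gamma\rceil$ NLPs suffice. These bounds require: (i) a local solution with a strictly feasible initial state and the usual independence condition on the active constraints; (ii) a strong second-order sufficient condition; (iii) a local solver that returns KKT points in a fixed neighborhood of that solution. For convex problems, (ii) and the neighborhood requirement hold automatically. The constraints may have any order, and neither strict complementarity nor any structure of the contact set is assumed. Conversely, if the multiplier of a constraint of order $q$ has a nonzero absolutely continuous part, every approximate KKT certificate in that neighborhood needs $\Omega(\epsilon^{-1/(2q)})$ time points.

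## 1. Introduction

Path constraints express safety and quality limits that a dynamic system must respect at every instant. Direct methods replace them by finitely many conditions, most often by imposing them at selected time points (Chen & Vassiliadis, 2005). The computed trajectory may then violate the constraints between those points.

Fu, Faust, Chachuat, and Mitsos (2015) showed how to exclude such violations with a local solver. Following Mitsos (2011), they restrict the right-hand side of the constraint and repeatedly add the time of largest violation. For a fixed control parameterization, they obtain a feasible approximate KKT point after finitely many iterations. They give no bound on the number of iterations or of time points. They also leave open the extension to infinite-dimensional controls, and the trade-off involved in adding several points per iteration. Later methods secure feasibility through polynomial approximations, upper bounding functions or conic tightening (Aubin-Frankowski, 2021; Fu & Jiang, 2025; Fu & Tian, 2021; Schultz, Hannemann-Tamás, & Mitsos, 2020).

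Quantitative results come mainly from semi-infinite programming. On a uniform grid of step $h$, a smooth constraint is violated by $O(h^2)$ (Still, 2001), which suggests $\epsilon^{-1/2}$ points for accuracy $\epsilon$. For the exchange method of Blankenship and Falk (1976), a rate $O(1/k)$ is known for a class of strongly convex problems (Oustry & Cerulli, 2023). Linear and quadratic rates have been proved for adaptive discretizations when the constraint is active at finitely many nondegenerate maxima (Flinth, de Gournay, & Weiss, 2021, 2023; Seidel & Küfer, 2019). The dyadic refinement method of Flinth et al. (2023) is the closest to the one developed here.

That nondegeneracy assumption is restrictive in optimal control. Constraints are often active on whole intervals, and for constraints of order three the contact times can accumulate (Robbins, 1980). The classical error estimates for direct discretization concern first-order constraints (Dontchev & Hager, 2001). The analysis of Neuenhofen and Kerrigan (2018) needs much less regularity, but it gives approximate feasibility. Identifying the active set on a fine grid is itself difficult, since the iteration counts of standard active-set strategies can grow under refinement (Papadopoulos & Hintermüller, 2026).

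This article determines the number of time points needed, up to logarithmic factors, for control-affine problems with quadratic control cost near a regular local solution. The answer is governed by the lowest order $q$ of the constraints, the order being the number of differentiations after which the control appears. There are three results.

* If the local solver returns bounded KKT points and multipliers, a modification of the algorithm of Fu et al. (2015) terminates with a feasible approximate KKT point of the infinite-dimensional problem. Its multiplier uses at most $\epsilon^{-1/(2q)}$ time points, up to logarithmic factors (Theorem 1).
* Near a solution that satisfies an independence condition and a strong second-order condition, $O(\log(1/\epsilon))$ NLPs of about this size suffice, whatever the contact set. With slightly larger NLPs, the number of solves is independent of $\epsilon$ (Theorem 2 and Corollary 1).
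* Near such a solution, no method can produce a certificate with $o(\epsilon^{-1/(2q)})$ points if a constraint of order $q$ has a multiplier that is not purely singular. This holds even if violations of size $\epsilon$ are tolerated (Theorem 3).

In this setting, therefore, guaranteed feasibility costs at most a logarithmic factor in the number of points, and constraints of higher order need fewer points. Two ingredients are, to our knowledge, new. One is a restriction graded by dyadic level, which forces the active set to be sparse. The other is an oscillation inequality for pairs of nonnegative measures (Lemma 2), which replaces the nondegeneracy assumption.

Section 2 defines the problem. Section 3 presents the algorithm and proves the three theorems. Section 4 gives examples that attain the bounds, and Section 5 discusses limitations and open questions.

## 2. Problem statement

Let $T=[0,1]$ and $H=L^2(T;\mathbb R^{n_u})$, with norm $\|\cdot\|$. The problem is

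$$
\begin{aligned}
\min_{u\in H}\quad&J(u):=S(x(1,u))+\tfrac12\|u\|^2\\
\text{s.t.}\quad&G_i(u)(t):=g_i(x(t,u))\le0,\quad\forall t\in T,\ i=1,\dots,n_g,\\
&\dot x=f(x)+B(x)u,\quad x(0)=x_0 .
\end{aligned}\tag{PCDP}
$$

The functions $S,f,B,g_i$ are of class $C^\infty$. The state is assumed to exist on $T$ and to be uniformly bounded for $u$ in bounded sets. This holds, for instance, if $f$ and $B$ grow at most linearly. Convexity is not assumed.

Put $g_{i,0}=g_i$ and $g_{i,j+1}=\nabla g_{i,j}\,f$, with gradients of functions of $x$ written as rows. Let $q_i\ge1$ be an integer such that $\nabla g_{i,j}B\equiv0$ for $j\le q_i-2$, and put $D_i=\nabla g_{i,q_i-1}B$. Then $y=G(u)$ satisfies

$$
y_i^{(j)}=g_{i,j}(x)\quad(j<q_i),\qquad y_i^{(q_i)}=g_{i,q_i}(x)+D_i(x)u. \tag{1}
$$

We call $q_i$ the order of constraint $i$ and set $q=\min_iq_i$. Let $Y=\prod_iH^{q_i}(T)$. By (1), the implicit function theorem and Gronwall's inequality, $J:H\to\mathbb R$ and $G:H\to Y$ are smooth, with derivatives bounded on bounded sets.

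A multiplier is a vector $\mu=(\mu_i)$ of finite nonnegative measures on $T$. We write $\langle\mu,y\rangle=\sum_i\int y_i\,d\mu_i$ and $|\mu|=\sum_i\mu_i(T)$, and $\|\cdot\|_*$ denotes the dual norm of $Y$. For vector functions, inequalities, absolute values and the parts $z_\pm=\max(\pm z,0)$ are taken componentwise. Set

$$
\mathcal L(u,\mu)=J(u)+\langle\mu,G(u)\rangle,\qquad \operatorname{res}(u,\mu)=\|\nabla_u\mathcal L(u,\mu)\| .
$$

**Definition 1.** A pair $(u,\mu)$ is an $(\epsilon_{\rm act},\epsilon_{\rm stat})$-*certificate with $N$ points* if $G(u)\le0$ on all of $T$, the multiplier $\mu$ is supported on $N$ time points, $G_i(u)\ge-\epsilon_{\rm act}$ on $\operatorname{supp}\mu_i$ for each $i$, and $\operatorname{res}(u,\mu)\le\epsilon_{\rm stat}$.

This is the termination criterion of Fu et al. (2015), with stationarity measured in the whole control space.

**Remark 1.** Explicit time dependence and state-dependent running costs are included by adding states. A system that is nonlinear in an input $v$ takes the form (PCDP) with $\dot v=u$, provided that $v(0)$ is given and the input rate is penalized quadratically. Bounds on $v$ and mixed constraints in $(x,v)$ then become path constraints of order one.

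## 3. Algorithm development and analysis

The algorithm is stated first. The number of time points and the number of iterations are then bounded in turn, and the section ends with the lower bound. The letters $c$ and $C$ denote positive constants that do not depend on $\epsilon$, on the parameter $\kappa$ below, on the mesh or on the iteration.

### 3.1. Graded restriction and refinement rule

For $0<\epsilon\le1/2$ put

$$
L=\lceil2\log_2(1/\epsilon)\rceil,\qquad\eta=\epsilon/(L+1).
$$

The *nodes* are the multiples of $2^{-L}$ in $T$. The *level* $\operatorname{lev}(t)$ of a node is the least integer $\ell\ge0$ for which $2^\ell t$ is an integer. The restricted right-hand side is

$$
\beta(t)=-\epsilon+\eta\operatorname{lev}(t)\in[-\epsilon,-\eta]. \tag{2}
$$

Tightening that depends on the local mesh has been used before to cover intersample errors (Faqir & Kerrigan, 2021). The purpose of (2) is different: it makes every active point a peak of height at least $\eta$.

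Let $T^0$ be the uniform grid whose step $h$ is the largest power of two not exceeding $\epsilon^{1/(2q)}$. A *mesh* is a set of nodes obtained from $T^0$ by repeatedly bisecting intervals. Meshes have two properties.

* (M1) If a mesh point $t$ has level $\ell\ge1$, then $t\pm2^{-\ell}$ are mesh points of lower level.
* (M2) A node interior to a mesh interval has a higher level than both end points.

For a mesh $T^k$, let $U(T^k)$ consist of the controls that are polynomials of degree less than $4q$ on each mesh interval, with no continuity imposed. The subproblem is the NLP

$$
\min_{u\in U(T^k)}J(u)\quad\text{s.t.}\quad G_i(u)(t)\le\beta(t),\quad\forall t\in T^k,\ \forall i. \tag{APCDP$^k$}
$$

A *KKT pair* consists of a feasible $u$ and a multiplier $\mu$ carried by the active constraints, such that $\nabla_u\mathcal L(u,\mu)$ is orthogonal to $U(T^k)$.

---

**Algorithm 1.** Local solution of (PCDP) with graded restriction.

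**Input:** tolerance $\epsilon$; refinement parameter $\kappa\ge5$; counter $k=0$.

**Repeat:**

1. Compute a KKT pair $(u^k,\mu^k)$ of (APCDP$^k$), and put $y^k=G(u^k)$.
2. **If** $y^k\le0$ on $T$, **terminate** with $(u^k,\mu^k)$.
3. Let $E^k$ consist of $0$ and all mesh points at which some constraint is active. Starting from $T^k$, bisect any interval $I$ with $|I|>2^{-L}$ that violates one of the conditions

$$
\kappa|I|\le\operatorname{dist}(I,E^k), \tag{3}
$$

$$
\max_Iy_i^k-\min_Iy_i^k\le\eta+\kappa^{-1}\operatorname{dist}\big(y_i^k(I),[-\epsilon,0]\big),\quad\forall i, \tag{4}
$$

   until no such interval remains. Call the result $T^{k+1}$ and set $k\leftarrow k+1$.

---

**Remark 2.** Steps 2 and 3 use only the extrema of the current trajectory over time intervals. As in Fu et al. (2015), integration, these one-dimensional searches and the KKT pairs are taken to be exact. We count NLP solves and NLP sizes.

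### 3.2. Finite termination and number of time points

The first result needs only a counterpart of the solver and boundedness assumptions of Fu et al. (2015).

**Assumption 1.** At every iteration, Step 1 returns a KKT pair with $\|u^k\|+|\mu^k|\le M$.

**Lemma 1.** *Given $M$, the following holds for all small $\epsilon$. Let $(u,\mu)$ be a KKT pair on any mesh, with $\|u\|+|\mu|\le M$, and let $y=G(u)$.*

*(a) $\operatorname{res}(u,\mu)\le C\epsilon^2$ and $\|\dot y\|_\infty\le C$.*

*(b) For each $i$, $T$ can be split into at most $C\eta^{-1/(2q)}$ closed intervals, on each of which $y_i$ is within $\eta/4$ of a continuous monotone function.*

**Proof.** We use the integrated multipliers of the indirect adjoining approach (Hartl, Sethi, & Vickson, 1995):

$$
\varphi_i(t)=\int_{(t,1]}\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,d\mu_i(s).
$$

By (1) and Taylor's formula at $0$, the term $\langle\mu,G(u)\rangle$ equals $\sum_i\int_T\varphi_i\,(g_{i,q_i}(x)+D_i(x)u)\,dt$ plus a quantity independent of $u$. Hence

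$$
\nabla_u\mathcal L=u-F(x,\lambda,\varphi),\qquad F:=-B(x)^{\mathsf T}\lambda-\sum_i\varphi_iD_i(x)^{\mathsf T}, \tag{5}
$$

where $\lambda(1)^{\mathsf T}=\nabla S(x(1))$ and

$$
-\dot\lambda^{\mathsf T}=\nabla_x\Big[\lambda^{\mathsf T}(f+Bu)+\sum_i\varphi_i(g_{i,q_i}+D_iu)\Big].
$$

The functions $x$ and $\varphi$ are bounded by $C$, and so is $\lambda$ by Gronwall's inequality. Stationarity means $u=\Pi F$, where $\Pi$ is the orthogonal projection onto the control space of the mesh.

(a) On a mesh interval $I$, subtracting a Taylor polynomial and scaling gives

$$
\|(\Pi z)^{(j)}\|_{\infty,I}\le C\|z^{(j)}\|_{\infty,I}\quad(0\le j\le4q),\qquad
\|z-\Pi z\|_{\infty,I}\le C|I|^{4q}\|z^{(4q)}\|_{\infty,I}.
$$

Inside $I$, $\varphi$ is a polynomial whose derivatives are bounded by $C$. Suppose that the derivatives of $(x,\lambda)$ up to order $j$ are bounded there by a constant. The same then holds for $F$ and for $u=\Pi F$, and the differential equations bound the derivatives of $(x,\lambda)$ of order $j+1$. By induction, $u$ and the derivative of order $4q$ of $F$ are bounded by $C$. Thus $\|\dot y\|_\infty\le C$ and $\|u-F\|_\infty\le Ch^{4q}\le C\epsilon^2$.

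(b) Let $(\tilde x,\tilde\lambda)$ solve the state and adjoint equations with $u$ replaced by $F(\tilde x,\tilde\lambda,\varphi)$, starting from $(x_0,\lambda(0))$. By the last estimate and Gronwall's inequality, for small $\epsilon$ this solution exists on $T$ and is within $C\epsilon^2$ of $(x,\lambda)$. So $\tilde y_i=g_i(\tilde x)$ is within $\eta/8$ of $y_i$.

By (1), $\tilde y_i^{(q)}$ is a smooth function of $(\tilde x,\tilde\lambda,\varphi)$. For $j\le q-1$ the components of $\varphi^{(j)}$ are bounded and monotone, and for $j<q-1$ they are Lipschitz. Differentiating $q-1$ more times shows that $\tilde y_i^{(2q-1)}$ is a smooth function of $(\tilde x,\tilde\lambda,\varphi,\dots,\varphi^{(q-1)})$. Its total variation is therefore at most $C$.

We now apply the usual free-knot argument (DeVore, 1998). For an integer $n$, split $T$ into at most $2n$ intervals of length at most $1/n$, such that this variation is at most $C/n$ in the interior of each. On each interval, $\tilde y_i$ is within $Cn^{-2q}$ of a polynomial of degree less than $2q$. Choose $n\le C\eta^{-1/(2q)}$ so that this error is at most $\eta/8$, and split each polynomial into its monotone pieces. □

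**Theorem 1.** *For every $M$ there are $\epsilon_0,C>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\kappa\ge5$. Under Assumption 1, Algorithm 1 terminates with an $(\epsilon,C\epsilon^2)$-certificate with at most $CL^{3/2}\epsilon^{-1/(2q)}$ points. Each iteration adds at most $C\kappa L^{5/2}\epsilon^{-1/(2q)}$ points to the mesh.*

**Proof.** Put $n=\eta^{-1/(2q)}\le CL^{1/2}\epsilon^{-1/(2q)}$. We call the intervals of Lemma 1(b) *pieces* and their end points *breaks*.

*Number of active points:* Let constraint $i$ be active at a point $t$ of level $\ell\ge1$. By (M1) and (2),

$$
y_i^k(t\pm2^{-\ell})\le y_i^k(t)-\eta .
$$

No function within $\eta/4$ of a monotone function satisfies both inequalities. Hence $(t-2^{-\ell},t+2^{-\ell})$ contains a break. For fixed $\ell$ these intervals are disjoint, so $|E^k|\le CLn$.

*Number of bisections:* Among the dyadic intervals of a given length, at most $(2\kappa+3)|E^k|$ violate (3), and at most $Cn$ contain a break in their interior.

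Consider an interval $I$ that violates (4) for constraint $i$ and lies in one of its pieces, with monotone approximant $m$. Put

$$
\Delta=\operatorname{dist}(y^k_i(I),[-\epsilon,0]),\qquad w=\eta/2+\Delta/\kappa,\qquad b(s)=\eta+\operatorname{dist}(s,[-\epsilon,0])/\kappa .
$$

The interval $m(I)$ is longer than $w$ and comes within $\Delta+\eta/4$ of $[-\epsilon,0]$. It therefore contains a subinterval of length $w$ on which $b\le\eta+(\Delta+\eta/4+w)/\kappa\le3w$. Consequently $\int_{m(I)}ds/b(s)\ge1/3$.

For intervals $I$ of one length in one piece, the images $m(I)$ do not overlap. They lie in a fixed bounded interval, over which the integral of $1/b$ is at most

$$
\epsilon/\eta+2\kappa\log(1+C/\eta)\le C\kappa L .
$$

Thus at most $C\kappa Ln$ intervals of each length are bisected. There are at most $L$ lengths, which gives the stated bound.

*Finite termination:* Let $t\notin T^{k+1}$ be a node, and let $a$ be an end point of the interval of $T^{k+1}$ that contains it. This interval satisfies (3) and (4). By (M2), (2) and (4),

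$$
\beta(a)\le\beta(t)-\eta,\qquad y_i^k(t)-y_i^k(a)-\eta\le\kappa^{-1}|y_i^k(t)-\beta(t)|. \tag{6}
$$

Suppose that Step 3 adds no point. Then $y_i^k(a)\le\beta(a)$, so (6) gives $y_i^k(t)-\beta(t)\le\kappa^{-1}|y_i^k(t)-\beta(t)|$. Hence $y^k\le\beta$ at every node. Lemma 1(a) and $2^{-L}\le\epsilon^2$ then give

$$
y^k\le-\eta+C\epsilon^2\le-\eta/2\quad\text{on }T, \tag{7}
$$

and the algorithm would have stopped in Step 2. So every nonterminal iteration adds a node, and there are finitely many nodes. The output is a certificate by Step 2, (2) and Lemma 1(a). □

### 3.3. An oscillation inequality

Theorem 1 does not bound the number of iterations usefully. The difficulty is that a small change of the control can create violations at new places. Condition (3) confines them to intervals that are short compared with their distance from the old active set. The next lemma shows that a nonnegative measure close to the old multiplier gives little weight to oscillations on such intervals.

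**Lemma 2.** *Let $p\ge1$ be an integer, $0<\theta\le1/5$, and $E\subset T$ finite and nonempty. Let $\mu,\nu$ be finitely supported nonnegative scalar measures on $T$, with $\operatorname{supp}\mu\subset E$. For $e\in H^p(T)$ put $d(t)=\operatorname{dist}(t,E)$ and*

$$
\omega(t)=\max\{|e(s)-e(t)|:\ s\in T,\ |s-t|\le\theta d(t)\}.
$$

*Then, with $C$ depending only on $p$,*

$$
\int\omega\,d\nu\le C\theta^{1/3}\Big(\int|e|\,d(\mu+\nu)+\|e\|_{H^p}\|\nu-\mu\|_{(H^p)^*}\Big). \tag{8}
$$

The proof constructs a test function that dominates $\theta^{-1/3}\omega$ up to a multiple of $|e|$ and is at most a multiple of $|e|$ on $E$. Its first step is a stopping argument of the kind used in Sobolev extension theory (Fefferman, Israel, & Luli, 2014).

**Proof.** Assume $e\ne0$, and extend $e$ to $\mathbb R$ with support in $[-1,2]$ and comparable norm.

*Step 1: covering.* For a compact interval $I$ put

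$$
[z]_I=|I|^{1/3}\sup_{s\ne t\in I}\frac{|z(s)-z(t)|}{|s-t|^{1/3}} .
$$

This quantity bounds the oscillation of $z$ on $I$. Hölder's inequality gives $[z]_I\le|I|\,(|I|^{-1}\int_I|\dot z|^{3/2})^{2/3}$.

Call $I$ *simple* if $I\cap E=\emptyset$, or if $[e^{(j)}]_I\le\min_I|e^{(j)}|$ for some $0\le j<p$. Subintervals of simple intervals are simple, and no interval containing $[-1,2]$ is simple. Let $\rho(t)$ be the supremum of the radii of simple intervals centered at $t$, or zero if there are none. Then $\rho$ is $1$-Lipschitz, $\rho\ge d$, and $\rho\le2$ on $T$.

By the finite Vitali covering lemma, there are points $t_\alpha\in\operatorname{supp}\nu\setminus E$, with $\rho_\alpha=\rho(t_\alpha)>0$, such that the intervals of radius $\rho_\alpha/12$ about them are disjoint and those of radius $\rho_\alpha/4$ cover $\operatorname{supp}\nu\setminus E$. Let $I_\alpha^-,I_\alpha,I_\alpha^+$ be the closed intervals about $t_\alpha$ with radii $\rho_\alpha/4$, $\rho_\alpha/2$ and $2\rho_\alpha$. On $I_\alpha$ we have $\rho_\alpha/2\le\rho\le3\rho_\alpha/2$. Together with the disjointness, this shows that the $I_\alpha$ have bounded overlap.

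The interval $I_\alpha$ is simple and $I_\alpha^+$ is not. Put $a_\alpha=(|I_\alpha^+|^{-1}\int_{I_\alpha^+}|e^{(p)}|^{3/2})^{2/3}$. Downward induction on $j$ gives

$$
\max_{I_\alpha^+}|e^{(j)}|\le2[e^{(j)}]_{I_\alpha^+}\le Ca_\alpha\rho_\alpha^{p-j},\qquad0\le j<p. \tag{9}
$$

The uncentered Hardy–Littlewood maximal function of $|e^{(p)}|^{3/2}$ is at least $a_\alpha^{3/2}$ on $I_\alpha^+$. The maximal operator is bounded on $L^{4/3}(\mathbb R)$ (Stein, 1970). Integration over the disjoint intervals therefore yields

$$
\sum_\alpha a_\alpha^2\rho_\alpha\le C\|e\|_{H^p}^2. \tag{10}
$$

*Step 2: reduction to a local claim.* We claim that for each $\alpha$ there is a polynomial $\psi_\alpha$ of degree less than $p$ such that

$$
\begin{aligned}
&-C|e|\le\psi_\alpha\quad\text{and}\quad|\psi_\alpha|\le Ca_\alpha\rho_\alpha^p&&\text{on }I_\alpha,\\
&\psi_\alpha\le C|e|&&\text{on }I_\alpha\cap E,\\
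&\theta^{-1/3}\omega\le\psi_\alpha+C|e|&&\text{on }I_\alpha^-\cap T .
\end{aligned}\tag{11}
$$

Take cutoffs $0\le\chi_\alpha\le1$ supported in $I_\alpha$, equal to one on $I_\alpha^-$, with $|\chi_\alpha^{(j)}|\le C\rho_\alpha^{-j}$ for $j\le p$. Put $\psi=\sum\chi_\alpha\psi_\alpha$. Scaling of polynomials, bounded overlap and (10) give $\|\psi\|_{H^p}\le C\|e\|_{H^p}$.

Since $\omega=0$ on $E$, (11) gives $\theta^{-1/3}\omega\le\psi+C|e|$ on $\operatorname{supp}\nu$, and $\psi\le C|e|$ on $E$. Writing $\int\psi\,d\nu=\int\psi\,d\mu+\int\psi\,d(\nu-\mu)$ proves (8).

It remains to prove (11). We drop the index $\alpha$, so that $\rho=|I|$ is now a number. For $t\in I^-$ we have $\theta d(t)\le5\theta\rho/4\le\rho/4$, so $\omega(t)$ involves only points of $I$. If $I\cap E=\emptyset$, the constant $\psi=Ca\rho^p$ works by (9). Otherwise fix $j<p$ with $[e^{(j)}]_I\le\min_I|e^{(j)}|$.

*Step 3: a Newton expansion without cancellation.* Set $e_0=e$. For $i=0,\dots,j-1$, let $z_i$ minimize $|e_i|$ on $I$, and put

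$$
e_{i+1}(t)=\frac{e_i(t)-e_i(z_i)}{t-z_i},\qquad m_i=|e_i(z_i)| .
$$

The $e_i$ are divided differences of $e\in C^{p-1}$. By the Hermite–Genocchi formula they are continuous, and $i!\,e_i(t)$ is the average of $e^{(i)}$ over the convex combinations of $z_0,\dots,z_{i-1},t$. With $m_j=\min_I|e^{(j)}|/j!$, it follows that on $I$

$$
m_j\le|e_j|\le2m_j,\qquad|e_j(s)-e_j(t)|\le m_j\big(|s-t|/\rho\big)^{1/3}.
$$

Also $m_i\le Ca\rho^{p-i}$ for all $i\le j$, by (9).

For $i<j$, either $m_i=0$, or $e_i$ has constant sign on $I$ and $|e_i|\ge m_i$. In both cases $|e_i(t)|=m_i+|t-z_i|\,|e_{i+1}(t)|$. With $\pi_i(t)=\prod_{l<i}(t-z_l)$, we obtain on $I$

$$
e=\sum_{i<j}e_i(z_i)\pi_i+e_j\pi_j,\qquad\sum_{i\le j}m_i|\pi_i|\le|e|. \tag{12}
$$

Put $\hat\pi_i(t)=\prod_{l<i}(|t-z_l|+d(z_l))$. If $|s-t|\le\theta d(t)$, then $|s-t|\le\theta(|t-z_l|+d(z_l))$ for every $l$. Hence $|\pi_i(s)-\pi_i(t)|\le((1+\theta)^i-1)\hat\pi_i(t)$, and (12) gives

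$$
\omega\le C\theta^{1/3}\sum_{i\le j}m_i\hat\pi_i\quad\text{on }I^-\cap T. \tag{13}
$$

*Step 4: polynomial majorants.* For each $i\le j$ we construct a polynomial $P_i$ of degree at most $i$ with

$$
\hat\pi_i\le P_i+C|\pi_i|\ \text{ on }\mathbb R,\qquad P_i\le C|\pi_i|\ \text{ on }E,\qquad|P_i|\le C\rho^i\ \text{ on }I. \tag{14}
$$

Let $z$ be a root of $\pi_i$ with $d(z)>0$. There are fewer than $p$ roots. So one of the numbers $\delta=4^{-n}d(z)$, $n=1,\dots,p$, has the property that no root lies at a distance in $(\delta/2,2\delta]$ from $z$. Form $P_z$ from $\pi_i$ by replacing every factor $t-z_l$ with $|z_l-z|\le\delta/2$ by the constant $\delta$, and choose the overall sign so that $P_z(z)>0$.

On $V_z=[z-\delta,z+\delta]$, each retained factor keeps its sign and has modulus greater than $\delta$. Since $d(z_l)\le4^p\delta+|z-z_l|$, every factor of $P_z$ is there comparable in modulus to the corresponding factor of $\hat\pi_i$. So $P_z\ge c\hat\pi_i$ on $V_z$.

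Outside $V_z$, and in particular on $E$, each replaced factor had modulus at least $\delta/2$. Hence $|P_z|\le2^p|\pi_i|$ there. On $I$ we have $|P_z|\le C\rho^i$, because $\delta\le d(z)\le3\rho/2$.

Outside all the $V_z$ we have $|t-z_l|\ge4^{-p}d(z_l)$ for each $l<i$, so $\hat\pi_i\le C|\pi_i|$. Thus $P_i=c^{-1}\sum_zP_z$ satisfies (14).

By (12)–(14) and $\hat\pi_i\ge0$, the polynomial $\psi=C\sum_{i\le j}m_iP_i$ satisfies (11). □

### 3.4. Number of iterations

Let $u^*$ be feasible for (PCDP), with state $x^*$ and contact sets $Z_i=\{t:g_i(x^*(t))=0\}$.

**Assumption 2.** There is a multiplier $\mu^*$ with $\operatorname{supp}\mu_i^*\subset Z_i$ and $\operatorname{res}(u^*,\mu^*)=0$. Moreover, $g_i(x_0)<0$ for all $i$, and for each $t$ the rows $D_i(x^*(t))$ with $t\in Z_i$ are linearly independent.

**Assumption 3.** The form $Q(v)=\nabla^2_{uu}\mathcal L(u^*,\mu^*)(v,v)$ is positive for every $v\ne0$ such that $G_i'(u^*)v=0$ on $\operatorname{supp}\mu_i^*$ for all $i$.

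**Remark 3.** The independence condition is standard for state constraints of arbitrary order (Bonnans & Hermant, 2009). Assumption 3 is stronger than quadratic growth, because it omits the curvature terms of touch points and ignores weakly active constraints. No condition is placed on the shape of $Z_i$, and $\operatorname{supp}\mu_i^*$ may be smaller than $Z_i$.

The following stability estimates are proved in the Appendix.

**Lemma 3.** *Under Assumptions 2 and 3, there are compact sets $Z_i'\supset Z_i$, a direction $v_1\in H$ and constants $R,c,C>0$ with the following properties. Call $(u,\mu)$* close *if $\|u-u^*\|\le R$, $\operatorname{res}(u,\mu)\le R$ and $\operatorname{supp}\mu_i\subset Z_i'$ for all $i$.*

*(a) If $\|u-u^*\|\le R$ and $\|v-v_1\|\le R$, then $G_i(u)\le-c$ outside $Z_i'$, and $G_i'(u)v\ge1/2$ on $Z_i'$.*

*(b) Let $(u,\mu)$ be close, $\|w-u^*\|\le R$ and $z=G(w)-G(u)$. Then $|\mu|\le C$ and*

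$$
c\|w-u\|^2+\tfrac12\langle\mu,|z|\rangle\le J(w)-J(u)+2\langle\mu,z_+\rangle+C\operatorname{res}(u,\mu)^2. \tag{15}
$$

*(c) If in addition $(w,\nu)$ is close, then*

$$
\begin{aligned}
&\|w-u\|^2+\|\nu-\mu\|_*^2+\langle\mu+\nu,|z|\rangle\\
&\qquad\le C\big(\langle\mu,z_+\rangle+\langle\nu,z_-\rangle+\operatorname{res}(u,\mu)^2+\operatorname{res}(w,\nu)^2\big).
\end{aligned}\tag{16}
$$

In particular, (15) at $(u^*,\mu^*)$ shows that $u^*$ is a strict local minimizer. We can now state the main result.

**Theorem 2.** *Let Assumptions 2 and 3 hold, with $R$ as in Lemma 3. There are $\epsilon_0,\kappa_0,c,C>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\kappa\ge\kappa_0$.*

*(a) On every mesh, the subproblem has a local minimizer within distance $R$ of $u^*$, and it is a KKT point.*

*(b) Suppose that Step 1 always returns a KKT pair with $\|u^k-u^*\|\le R$. Then the conclusions of Theorem 1 hold, and Algorithm 1 terminates after at most*

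$$
1+\Big\lceil\frac{16\log(1/\epsilon)}{\log\kappa}\Big\rceil
$$

*NLP solves. Its output $u$ satisfies the path constraints on all of $T$, and*

$$
c\|u-u^*\|^2\le J(u)-J(u^*)\le C\epsilon .
$$

**Proof.** Let $\Pi_0$ be the orthogonal projection onto $U(T^0)$, which is contained in the control space of every mesh. For each $v\in H$ we have $\Pi_0v\to v$ as $\epsilon\to0$. By "the ball" we mean $\{\|u-u^*\|\le R\}$.

*KKT pairs in the ball are close:* Active constraints have values at least $-\epsilon$. For small $\epsilon$, Lemma 3(a) therefore gives $\operatorname{supp}\mu_i\subset Z_i'$ and $G_i'(u)\Pi_0v_1\ge1/2$ on $Z_i'$. Stationarity in the direction $\Pi_0v_1$ yields $|\mu|\le2\|\nabla J(u)\|\,\|v_1\|\le C$. So Lemma 1 applies with a fixed $M$, and $\operatorname{res}(u,\mu)\le C\epsilon^2\le R$. This also verifies Assumption 1 in case (b).

*Existence:* Let $c$ be the constant in (15). Fix $s>0$ so small that $\bar u=u^*-sv_1$ is interior to the ball and $J(\bar u)<J(u^*)+cR^2/2$. By Lemma 3(a), $G(\bar u)<0$ on $T$. For small $\epsilon$, the control $\Pi_0\bar u$ has the same properties and satisfies $G(\Pi_0\bar u)\le-\epsilon$. It is thus feasible on every mesh.

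Let $w$ minimize the subproblem over the ball. The function $G(w)$ is bounded in $H^1$ and negative on $T^0$, so $G(w)\le Ch^{1/2}$. Inequality (15) at $(u^*,\mu^*)$ gives

$$
c\|w-u^*\|^2\le cR^2/2+Ch^{1/2}<cR^2 .
$$

Hence $w$ is interior to the ball and is a local minimizer of the subproblem. The direction $-\Pi_0v_1$ verifies the Mangasarian–Fromovitz condition at $w$. This proves (a).

*A measure of progress:* Apply (a) to the mesh of all nodes, and let $(\hat u,\nu)$ be the resulting KKT pair. It is used only in the analysis. As in (7), $\hat y=G(\hat u)\le-\eta/2$ on $T$. Define

$$
W_k=\langle\nu,(y^k-\beta)_+\rangle+\epsilon^4 .
$$

On $\operatorname{supp}\mu_i^k$ we have $\hat y_i\le\beta=y_i^k$, and on $\operatorname{supp}\nu_i$ we have $\hat y_i=\beta$. So (16) gives

$$
\|u^k-\hat u\|^2+\|\mu^k-\nu\|_*^2+\langle\nu,|y^k-\beta|\rangle\le CW_k. \tag{17}
$$

*Contraction:* Suppose that iteration $k+1$ is carried out. Put $e=y^{k+1}-y^k$ and $V=W_k+W_{k+1}$. By (17),

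$$
\|e\|_Y^2+\|\mu^k-\nu\|_*^2+\langle\nu,|e|\rangle\le CV .
$$

Since $T^k\subset T^{k+1}$, we have $e_i\le0$ on $\operatorname{supp}\mu_i^k$. Therefore

$$
\langle\mu^k,|e|\rangle=-\langle\nu,e\rangle+\langle\nu-\mu^k,e\rangle\le CV .
$$

Apply Lemma 2 to $e_i,\mu_i^k,\nu_i$ with $p=q_i$, $E=E^k$ and $\theta=1/\kappa$. The corresponding functions $\omega_i$ satisfy

$$
\langle\nu,\omega\rangle\le C\kappa^{-1/3}V. \tag{18}
$$

Let $t\notin T^{k+1}$ be a node, and let $a$ be as in (6). By (3), $|t-a|\le\operatorname{dist}(t,E^k)/\kappa$. Using $y_i^{k+1}(a)\le\beta(a)$ and (6), we get

$$
\begin{aligned}
y_i^{k+1}(t)-\beta(t)&\le\big(y_i^k(t)-y_i^k(a)-\eta\big)+\big(e_i(t)-e_i(a)\big)\\
&\le\kappa^{-1}|y_i^k(t)-\beta(t)|+\omega_i(t).
\end{aligned}
$$

At points of $T^{k+1}$ the left-hand side is nonpositive. Integrate its positive part against $\nu$, and use (17) and (18):

$$
W_{k+1}\le\epsilon^4+C\kappa^{-1/3}(W_k+W_{k+1}).
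$$

For a large enough $\kappa_0\ge16$, this implies $W_{k+1}\le\kappa^{-1/4}W_k+2\epsilon^4$. Since $W_0\le C$, we have $W_k\le C\kappa^{-k/4}+4\epsilon^4$.

*Termination and accuracy:* By (17), $\|y^k-\hat y\|_\infty\le C(\kappa^{-k/8}+\epsilon^2)$. If $k\ge16\log(1/\epsilon)/\log\kappa$, this is at most $2C\epsilon^2\le\eta/2$. Then $y^k\le0$ on $T$, and the algorithm stops.

Let $(u,\mu)$ be the output. In (15) with $w=u^*$, we have $z_i\le\epsilon$ on $\operatorname{supp}\mu_i$, so $J(u)-J(u^*)\le C\epsilon$. In (15) at $(u^*,\mu^*)$ with $w=u$, we have $z_i\le0$ on $\operatorname{supp}\mu_i^*$. This gives the remaining inequality. □

The number of variables and constraints of a subproblem is proportional to the size of its mesh. Theorems 1 and 2 therefore quantify the trade-off between the number of subproblems and their size.

**Corollary 1.** *Under the hypotheses of Theorem 2(b), the following holds for all small $\epsilon$.*

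*(a) With $\kappa=L$, there are $O(L/\log L)$ NLP solves, each with $O(L^{9/2}\epsilon^{-1/(2q)})$ variables and constraints.*

*(b) With $\kappa=\epsilon^{-\gamma}$ for a fixed $\gamma>0$, there are at most $1+\lceil16/\gamma\rceil$ NLP solves, each with $O(L^{5/2}\epsilon^{-1/(2q)-\gamma})$ variables and constraints.*

Neither choice uses any constant of the problem other than $q$.

**Remark 4.** Suppose that the problem is convex, in the sense that $S(x(1,u))$ and all $G_i(u)(t)$ are convex in $u$. Then $Q(v)\ge\|v\|^2$, so Assumption 3 holds. Each subproblem has a single KKT control, which lies in the ball by Theorem 2(a). The bounds then hold under Assumption 2 for any solver that returns KKT pairs.

### 3.5. Lower bound

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $\mu_i^*$ have a nonzero absolutely continuous part for some $i$. Then, for small $\epsilon$, every $(\epsilon,\sqrt\epsilon)$-certificate $(u,\mu)$ with $\|u-u^*\|\le R$ has at least $c\,\epsilon^{-1/(2q_i)}$ points. This remains true if $G(u)\le0$ is relaxed to $G(u)\le\epsilon$ in Definition 1.*

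**Proof.** For small $\epsilon$ the pair is close, by Lemma 3(a). Apply (16) with $(w,\nu)=(u^*,\mu^*)$. Componentwise, $z_+\le\epsilon$ on the support of $\mu$, and $z_-\le\epsilon$ on that of $\mu^*$. Hence $\|\mu-\mu^*\|_*\le C\sqrt\epsilon$.

We now use the standard bump argument from quadrature theory. Let $b$ be the density of the absolutely continuous part of $\mu_i^*$. Fix a nonzero smooth function $0\le\chi\le1$ supported in $(0,1)$, and extend it periodically. As $n\to\infty$,

$$
\int_T\chi(nt)b(t)\,dt\to\int_T\chi\int_Tb=:3c_1>0 .
$$

Choose $n_0$ so that the left-hand side is at least $2c_1$ for $n\ge n_0$. Choose $\delta>0$ so that $b$ has integral at most $c_1$ over every set of measure at most $\delta$.

Let $N$ be the number of points, and put $n=\max(n_0,\lceil N/\delta\rceil)$. Define $\psi(t)=\chi(nt)$, except that $\psi=0$ on those cells $(j/n,(j+1)/n)$ that contain one of the points. These cells have total length at most $\delta$. Thus $\int\psi\,d\mu_i=0$, $\int\psi\,d\mu_i^*\ge c_1$ and $\|\psi\|_{H^{q_i}}\le Cn^{q_i}$.

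It follows that $c_1\le Cn^{q_i}\sqrt\epsilon$. For small $\epsilon$ this forces $n>n_0$, and then $N\ge\delta(n-1)\ge c\,\epsilon^{-1/(2q_i)}$. □

**Remark 5.** If $q_i=q$, the certificate size in Theorem 1 and the mesh size in Corollary 1(a) are optimal for the given problem, up to logarithmic factors. A method that adds one point per iteration to a fixed initial set, such as that of Fu et al. (2015), then needs $\Omega(\epsilon^{-1/(2q)})$ iterations to produce such a certificate, whatever the control parameterization.

## 4. Analytical case study

This section shows that the hypotheses of Theorems 2 and 3 can hold together for every order, and with irregular contact sets. Consider

$$
\min\ \tfrac12\|u\|^2\quad\text{s.t.}\quad x^{(q)}=u,\quad x(0)=\dots=x^{(q-1)}(0)=0,\quad x(t)\le\bar x(t),\ \forall t\in T,
$$

with time as an additional state. Let $Z\subset(0,1)$ be any compact set. Choose a smooth $s\ge0$ with zero set $Z$, and a smooth $b\ge0$ that vanishes outside $Z$. Put

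$$
u^*(t)=-\int_t^1\frac{(\tau-t)^{q-1}}{(q-1)!}\,b(\tau)\,d\tau,\qquad\bar x=x^*+s,
$$

where $x^*$ is the response to $u^*$.

The constraint has order $q$, with $D=1$, and its contact set is $Z$. By (5), $d\mu^*=b\,dt$ is a multiplier, so Assumption 2 holds. The problem is convex, so Remark 4 applies. If $b\ne0$, which is possible whenever $Z$ has interior points, Theorem 3 applies as well.

For example, $Z$ may be the union of an interval and a Cantor set on which the multiplier vanishes. For $q=1,2,3,4$, the necessary and sufficient numbers of points are then $\epsilon^{-1/2}$, $\epsilon^{-1/4}$, $\epsilon^{-1/6}$ and $\epsilon^{-1/8}$, up to logarithmic factors.

## 5. Conclusions and future work

Restriction of the right-hand side has been extended to infinite-dimensional, control-affine problems with quadratic control cost. Near a solution that satisfies Assumptions 2 and 3, logarithmically many NLPs of size about $\epsilon^{-1/(2q)}$ yield a feasible control whose cost is within $O(\epsilon)$ of the local optimum. No information about the contact structure is used. The exponent cannot be improved when a constraint of lowest order has a multiplier that is not purely singular.

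The results have several limits. They are asymptotic, the constants have not been optimized, and no numerical experiments are reported. Bounds on the penalized control itself, terminal constraints and singular problems are not covered. The lower bound concerns certificates built from finitely many time points, so it does not apply to other representations of the multiplier. It remains open whether the one-point rule of Fu et al. (2015) attains the exponent $1/(2q)$ for every order, and whether Assumption 3 can be weakened to quadratic growth. A version of Lemma 2 in several variables would be a first step toward state constraints for partial differential equations.

## Appendix. Proof of Lemma 3

Write $A=G'(u^*)$. Constants in this proof are independent of $R\le1$, which is reduced finitely many times.

*A right inverse near the contact sets.* This step is standard; compare Bonnans and Hermant (2009). By compactness there is $\sigma>0$ such that the sets $V_i=\{t\in T:\operatorname{dist}(t,Z_i)\le2\sigma\}$ exclude $0$, and such that for each $t$ the rows $D_i(x^*(t))$ with $t\in V_i$ are independent. Each $V_i$ is a finite union of compact intervals. Put $Z_i'=\{t\in T:\operatorname{dist}(t,Z_i)\le\sigma\}$. We claim that for each $\psi\in Y$ there is $v\in H$ with

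$$
(Av)_i=\psi_i\ \text{ on }Z_i'\ \text{ for all }i,\qquad\|v\|\le C\|\psi\|_Y. \tag{A.1}
$$

Let $\xi$ be the linearized state. By (1), $(Av)_i^{(q_i)}=c_i(t)\xi+D_i(x^*)v$ with $c_i\in L^2$, and the lower derivatives depend only on $\xi$. We construct $v$ forward in time.

On reaching the left end $a$ of a component of $V_i$, choose a target function on that component. It should have the same derivatives of order less than $q_i$ at $a$ as $(Av)_i$, and equal $\psi_i$ from $a+\sigma$ on. Adding a cut-off polynomial to $\psi_i$ achieves this.

Between consecutive end points of components, let $v$ be the minimum-norm feedback that makes $c_i\xi+D_iv$ equal to the derivative of order $q_i$ of the target, for all $i$ with $t\in V_i$. Then $(Av)_i$ equals its target. There are finitely many steps, and Gronwall's inequality at each gives (A.1).

*Part (a) and the multipliers.* Let $v_1$ correspond to $\psi\equiv1$. Part (a) follows by continuity for small $R$. For a close pair,

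$$
|\mu|/2\le\langle\mu,G'(u)v_1\rangle\le\big(\operatorname{res}(u,\mu)+\|\nabla J(u)\|\big)\|v_1\|\le C .
$$

Let $(u,\mu)$ and $(w,\nu)$ be close, and let $v$ be as in (A.1). Then $\langle\mu-\nu,\psi\rangle=\langle\mu-\nu,Av\rangle$. This differs by at most $CR\|\mu-\nu\|_*\|v\|$ from

$$
\langle\mu-\nu,G'(w)v\rangle=\big(\nabla_u\mathcal L(w,\mu)-\nabla_u\mathcal L(w,\nu),\,v\big)_H .
$$

The map $\nabla_u\mathcal L(\cdot,\mu)$ is Lipschitz on the ball. Taking the supremum over $\|\psi\|_Y\le1$ and reducing $R$ gives

$$
\|\mu-\nu\|_*\le C\big(\|w-u\|+\operatorname{res}(u,\mu)+\operatorname{res}(w,\nu)\big). \tag{A.2}
$$

In particular, $\|\mu-\mu^*\|_*\le CR$.

*Coercivity.* Write $Q(v)=\|v\|^2+K(v)$. The form $K$ depends continuously on the first and second variations $\xi,\zeta$ of the state, in the uniform norm. If $v_n\rightharpoonup v$, then $\xi_n\to\xi$ uniformly. The forcing $(f''+B''u^*)(\xi_n,\xi_n)+2(B'\xi_n)v_n$ of the linear equation for $\zeta_n$ then converges weakly in $L^2$, so $\zeta_n\to\zeta$ uniformly. Hence $K(v_n)\to K(v)$.

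We deduce that there are $c_0,M_0>0$ with

$$
Q(v)+M_0\langle\mu^*,|Av|\rangle^2\ge c_0\|v\|^2,\qquad\forall v\in H. \tag{A.3}
$$

Otherwise there are unit vectors $v_n$ with $Q(v_n)+n\langle\mu^*,|Av_n|\rangle^2\le1/n$. A weak limit point $v$ satisfies $\langle\mu^*,|Av|\rangle=0$ and $1+K(v)\le0$. Then $v\ne0$ and $Q(v)\le0$, contrary to Assumption 3.

*Parts (b) and (c).* Put $v=w-u$ and $r=\operatorname{res}(u,\mu)$. Taylor's formula for $\mathcal L(\cdot,\mu)$ and $\|\mu-\mu^*\|_*\le CR$ give

$$
J(w)-J(u)+\langle\mu,z\rangle\ge-r\|v\|+\tfrac12Q(v)-CR\|v\|^2. \tag{A.4}
$$

The set $\{|Av|:\|v\|\le1\}$ is relatively compact in the uniform norm, and $Y$ is dense in the continuous functions. Since $|\mu|\le C$ and $\|\mu-\mu^*\|_*\le CR$, the functional $\mu-\mu^*$ tends to zero on this set as $R\to0$, uniformly over the set and over close pairs. Also $\|z-Av\|_\infty\le CR\|v\|$. Therefore

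$$
\langle\mu^*,|Av|\rangle\le\langle\mu,|z|\rangle+o(1)\|v\|\qquad(R\to0).
$$

Insert this and (A.3) into (A.4). For small $R$,

$$
J(w)-J(u)+\langle\mu,z\rangle\ge\tfrac14c_0\|v\|^2-Cr^2-M_0\langle\mu,|z|\rangle^2 .
$$

Since $\langle\mu,|z|\rangle\le CR$, we may assume $M_0\langle\mu,|z|\rangle\le1/2$. The identity $z=2z_+-|z|$ now gives (15).

Finally, add (15) to its counterpart with $(u,\mu)$ and $(w,\nu)$ exchanged. The cost terms cancel, and (A.2) yields (16). □
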